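# A SHORT CONVERGENCE PROOF FOR CLASSICAL AND RETROSPECTIVE TRUST-REGION ALGORITHMS WITH INEXACT GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders state that the gradient norms in their classical and retrospective inexact trust-region algorithms have limit inferior zero. The setting is a Hilbert space, with an objective bounded below, uniformly bounded Hessians, Cauchy decrease, and controlled gradient errors. This paper gives a short proof that examines only rejected steps adjacent to accepted steps. The statement needs one correction: its radius update permits both arbitrarily strong contraction and arbitrarily strong expansion, and a one-dimensional example shows that convergence can then fail. We prove the theorem whenever either of these two freedoms is restricted, by one argument for both restrictions and both algorithms. Among restrictions given by monotone bounds on the next radius, our condition is necessary and sufficient.

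**Key words.** trust regions, inexact gradients, retrospective radius update, global convergence, PDE optimization

**AMS subject classifications.** 49M15, 65K05, 90C30

## 1. Introduction

In optimization governed by partial differential equations (PDEs) with random coefficients, an accurate gradient costs many PDE solves. Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders [7] reduce this cost with sparse-grid models whose accuracy is managed by a trust-region algorithm. Their main theorem [7, Thm. 4.3] asserts that the model gradients and the true gradients tend to zero along a subsequence. It covers the classical algorithm and the retrospective algorithm of [2], under a gradient condition adapted from [6].

In this paper we give a simpler proof. The theorem cannot be proved literally as printed, because the printed radius update admits a counterexample (Example 3.5). We prove it under the hypotheses of [7] and one additional condition on the radii, Assumption 3.3. This condition holds if the expansion factor after accepted steps is bounded. It also holds if the radius after a rejected step is at least a fixed fraction of the step length. It covers every run on which the argument in [7] is valid, and it cannot be weakened within the class of monotone bounds (Proposition 3.6). Our statement numbers and comments refer to the preprint version of [7].

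Existing proofs first establish a property of the whole sequence of radii, assuming that the gradients stay away from zero. One approach limits expansion and shows that the radii are summable. It is followed by Moré [9], by [7], and by Garreis and Ulbrich [5], who treat the classical ratio with constraints and inexact function values. Manns [8, Lem. 4.4] shows only that the radii tend to zero, for a rule that doubles or halves them. A second approach limits contraction and derives a positive lower bound on the radii; see [3, Sec. 6.4] and, for the retrospective algorithm with exact gradients, [2]. Rieussec and Bastin [10], also with exact gradients, take such a lower bound as an abstract condition and verify it separately for several update rules.

Our proof omits this stage. If the gradients stay away from zero, then late accepted steps have small radii, and a step cannot be rejected when its radius and the preceding one are small. A rejected step adjacent to an accepted step then gives a contradiction: we take the one after it if expansion is limited, and the one before it if contraction is limited. No series is summed, no induction over the iterations is needed, and the old and new models are never compared with each other.

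The two facts just quoted are standard in kind. Measuring both models against the objective is the approach of [2]. Passing to a subsequence of failed steps with vanishing radii appears in [4, Sec. 5.1], and looking at the last failure before a success is the familiar backtracking argument [1]. Our contribution is the reduction to adjacent steps, which handles both safeguards together, along with the correction and its sharpness.

Section 2 fixes the problem. Section 3 states the algorithms and the theorem and then shows why the radius condition is needed. Appendix A contains the proof, which uses no cited result.

## 2. Problem Formulation

Let $\mathcal Z$ be a real Hilbert space with norm $\|\cdot\|$, and consider

$$\min_{z\in\mathcal Z} J(z).$$

At an iterate $z_k$, a model $m_k(s)$ approximates $J(z_k+s)$. In [7], $J$ is an expected tracking cost with a control penalty, and $m_k$ is obtained by sparse-grid collocation. The convergence theorem does not depend on this structure. For a trial step $s_k$ we write

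$$g_k=\nabla m_k(0),\qquad \mathrm{ared}_k=J(z_k)-J(z_k+s_k),\qquad \mathrm{pred}_k=m_k(0)-m_k(s_k).$$

## 3. Trust Regions

We first recall the setting of [7, Sec. 4.1] and state the theorem. We then examine the condition on the radii.

### 3.1. The Algorithm

Given a radius $\Delta_k>0$, the trial step must satisfy $\|s_k\|\le\Delta_k$ and the fraction of Cauchy decrease condition

$$\mathrm{pred}_k\ge\kappa_0\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\beta_k}\Big\},\tag{3.1}$$

where $\kappa_0\in(0,1)$ and $\beta_k=1+\sup_{\|s\|\le\Delta_k}\|\nabla^2m_k(s)\|$. The following hypotheses are those of [7, Assumptions 4.1].

**ASSUMPTIONS 3.1.**

1. *The functions $J$ and $m_k$ are twice continuously Fréchet differentiable, and $J$ is bounded below.*
2. *For some $\kappa_1>0$ and $\kappa_2>1$, the bounds $\|\nabla^2J\|\le\kappa_1$ and $\|\nabla^2m_k\|\le\kappa_2-1$ hold on $\mathcal Z$ for all $k$.*
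3. *For some $\xi>0$ and all $k$,*

$$\|g_k-\nabla J(z_k)\|\le\begin{cases}\xi\min\{\|g_k\|,\Delta_k\}&\text{(classical algorithm)},\\ \xi\min\{\|g_k\|,\Delta_{k-1}\}&\text{(retrospective algorithm)}.\end{cases}\tag{3.2}$$

**ALGORITHM 3.2. Retrospective Trust-Region Algorithm** [7, Alg. 4.2].

1. **Initialization:** Choose $z_0$, $m_0$, $\Delta_0>0$, $\Delta_{\max}>0$, $0<\gamma_1\le\gamma_2<1$, $0<\eta_0<1$, and $0<\eta_1<\eta_2<1$. Repeat Steps 2–5 for $k=0,1,\dots$
2. **Step Computation:** Find $s_k$ with $\|s_k\|\le\Delta_k$ and (3.1).
3. **Step Acceptance:** Let $\varrho_k=\mathrm{ared}_k/\mathrm{pred}_k$. If $\varrho_k\ge\eta_0$, step $k$ is *accepted* and $z_{k+1}=z_k+s_k$. Otherwise it is *rejected* and $z_{k+1}=z_k$.
4. **Model Update:** Choose $m_{k+1}$ in accordance with (3.2).
5. **Trust-Region Update:** After a rejected step, choose $\Delta_{k+1}\in(0,\gamma_1\|s_k\|]$. After an accepted step, set

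$$\mathrm{rred}_k=m_{k+1}(-s_k)-m_{k+1}(0),\qquad \tilde\varrho_{k+1}=\mathrm{ared}_k/\mathrm{rred}_k,$$

and choose

$$\Delta_{k+1}\in\begin{cases}(0,\gamma_2\|s_k\|]&\text{if }\tilde\varrho_{k+1}\le\eta_1,\\ [\gamma_2\|s_k\|,\Delta_k]&\text{if }\eta_1<\tilde\varrho_{k+1}<\eta_2,\\ [\Delta_k,\Delta_{\max}]&\text{if }\tilde\varrho_{k+1}\ge\eta_2.\end{cases}$$

The classical algorithm uses $\varrho_k$ in place of $\tilde\varrho_{k+1}$ and performs Step 5 before Step 4.

If $g_k=0$, then $\nabla J(z_k)=0$ by (3.2) and the algorithm stops. We therefore consider infinite runs with $g_k\ne0$, so that $\mathrm{pred}_k>0$ and $J(z_k)$ is nonincreasing. If $\mathrm{rred}_k=0$, any of the three branches may be taken. All radii are at most $\bar\Delta=\max\{\Delta_0,\Delta_{\max}\}$.

The next assumption is the only one that we add to [7]. A limit *along* an infinite set of indices is taken as $k\to\infty$ within that set.

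**ASSUMPTION 3.3.** *The run has at least one of the following properties.*

(a) *Along every infinite set of accepted steps on which $\Delta_k\to0$, also $\Delta_{k+1}\to0$.*

(b) *Along every infinite set of rejected steps on which $\Delta_{k+1}\to0$, also $\|s_k\|\to0$.*

Property (a) holds if $\Delta_{k+1}\le\gamma_3\Delta_k$ after accepted steps, for some constant $\gamma_3$. Property (b) holds if $\Delta_{k+1}\ge\gamma_0\|s_k\|$ after rejected steps, for some $\gamma_0>0$. The computations in [7] are consistent with (a): the radii in its Tables 5.1, 5.3, and 5.5 grow by a factor of at most about 2.5 per iteration.

**THEOREM 3.4.** *Under Assumptions 3.1 and 3.3, every infinite run of the classical or the retrospective algorithm satisfies*

$$\liminf_{k\to\infty}\|\nabla m_k(0)\|=\liminf_{k\to\infty}\|\nabla J(z_k)\|=0.\tag{3.3}$$

See Appendix A for the proof. Equivalently, under the hypotheses of [7] alone, (3.3) can fail only on a run that violates both (a) and (b).

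### 3.2. Sharpness of the Radius Condition

Such runs exist, even for a strongly convex quadratic with exact gradients and exact subproblem solutions.

**EXAMPLE 3.5.** Fix any admissible parameters and any $D\in(0,\Delta_{\max}]$, and let $\theta=\min\{\gamma_1,1-\eta_0,1-\eta_2\}$. Take

$$\mathcal Z=\mathbb R,\qquad J(z)=\tfrac12z^2,\qquad m_k(s)=J(z_k)+z_ks,\qquad z_0=D/2,$$

$$\Delta_{2j}=D,\qquad \Delta_{2j+1}=2^{-j-3}\theta D,\qquad s_k=-\Delta_k.$$

We check by induction that this is a run of both algorithms in which exactly the odd steps are accepted. The odd radii sum to $\theta D/4$, so $D/4<z_k\le D/2$ as long as the pattern persists. Hence $s_k$ minimizes the model on the trust region, (3.1) holds, and

$$\varrho_k=1-\frac{\Delta_k}{2z_k}.$$

For even $k$ we have $\varrho_k\le0$. The step is rejected, and $\Delta_{k+1}\le\gamma_1D=\gamma_1|s_k|$ is admissible. For odd $k$ we have

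$$\varrho_k\ge1-\theta\ge\max\{\eta_0,\eta_2\},\qquad \tilde\varrho_{k+1}=\frac{z_k-\Delta_k/2}{z_k-\Delta_k}>1.$$

The step is accepted, and $\Delta_{k+1}=D$ is admissible in both algorithms. Assumptions 3.1 hold, yet $g_k=\nabla J(z_k)=z_k>D/4$ for all $k$.

The example locates the gap in [7, Lem. A.1]. That proof uses $\Delta_k\le\gamma_1^{k-k_j}\Delta_{k_j}$ for a rejected step $k$ whose last accepted predecessor is $k_j$. For $k=k_j+1$, however, the radius was set by an accepted step and may equal $\Delta_{\max}$. Whenever the conclusion $\sum_k\Delta_k<\infty$ of that lemma does hold, so does property (a). Theorem 3.4 therefore loses no run covered by the original argument. A related effect of unbounded expansion on summability, in the context of growing model Hessians, is noted in [10, Sec. 3.3].

The theorem and the example together determine which monotone bounds repair the algorithm.

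**PROPOSITION 3.6.** *Let $U,L:(0,\infty)\to[0,\infty]$ be nondecreasing, with $U(t)\ge t$ and $L(t)\le\gamma_1t$. In either algorithm, require in addition that $\Delta_{k+1}\le U(\Delta_k)$ after accepted steps and $\Delta_{k+1}\ge L(\|s_k\|)$ after rejected steps. Then (3.3) holds for all problems and infinite runs satisfying Assumptions 3.1 if and only if*

$$U(0+)=0\qquad\text{or}\qquad L(t)>0\ \text{ for all }t>0.$$

*Proof.* The first alternative implies (a) and the second implies (b), so Theorem 3.4 applies. If both fail, choose $t_0>0$ with $L(t_0)=0$ and put $D=\min\{U(0+),t_0,\Delta_{\max}\}>0$. Then $U\ge D$ and $L(D)=0$, so Example 3.5 obeys both additional requirements. □

## 4. Conclusions

The convergence theorem of [7] holds once either the expansion or the contraction of the radius is restricted as in Assumption 3.3, and it can fail if neither is. Both cases follow from the behavior of the algorithm at a switch between acceptance and rejection. As in [7], the gradient condition (3.2) is a hypothesis. We do not address whether the sparse-grid error indicator used there guarantees it.

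## REFERENCES

[1] L. ARMIJO, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math., 16 (1966), pp. 1–3.

[2] F. BASTIN, V. MALMEDY, M. MOUFFE, PH. L. TOINT, AND D. TOMANOS, *A retrospective trust-region method for unconstrained optimization*, Math. Program., 123 (2010), pp. 395–418.

[3] A. R. CONN, N. I. M. GOULD, AND PH. L. TOINT, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[4] R. FLETCHER, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, 1987.

[5] S. GARREIS AND M. ULBRICH, *An inexact trust-region algorithm for constrained problems in Hilbert space and its application to the adaptive solution of optimal control problems with PDEs*, preprint, 2019; arXiv:2612.16978, 2026.

[6] M. HEINKENSCHLOSS AND L. N. VICENTE, *Analysis of inexact trust-region SQP algorithms*, SIAM J. Optim., 12 (2001), pp. 283–302.

[7] D. P. KOURI, M. HEINKENSCHLOSS, D. RIDZAL, AND B. G. VAN BLOEMEN WAANDERS, *A trust-region algorithm with adaptive stochastic collocation for PDE optimization under uncertainty*, preprint, 2012. Journal version: SIAM J. Sci. Comput., 35 (2013), pp. A1847–A1879.

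[8] P. MANNS, *Convergence of trust-region algorithms in metric spaces*, arXiv:2412.11991, 2024.

[9] J. J. MORÉ, *Recent developments in algorithms and software for trust region methods*, in Mathematical Programming, The State of the Art, A. Bachem, M. Grötschel, and B. Korte, eds., Springer, Berlin, 1983, pp. 258–287.

[10] J. RIEUSSEC AND F. BASTIN, *Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity*, arXiv:2606.30202, 2026.

## Appendix A. Convergence Proof

By (3.2), $\|\nabla J(z_k)\|\le(1+\xi)\|g_k\|$, so it suffices to show that $\liminf_k\|g_k\|=0$. Throughout this appendix we suppose instead that $\|g_k\|\ge\epsilon>0$ for all large $k$, and we consider only such $k$. Since $\beta_k\le\kappa_2$ and $\Delta_k\le\bar\Delta$, condition (3.1) gives

$$\mathrm{pred}_k\ge c\|g_k\|\Delta_k\ge c\epsilon\Delta_k,\qquad c=\kappa_0\min\{1,\epsilon/(\kappa_2\bar\Delta)\}.\tag{A.1}$$

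**LEMMA A.1.** *Along any infinite set of accepted steps, $\Delta_k\to0$.*

*Proof.* The values $J(z_k)$ converge, and an accepted step has $\eta_0c\epsilon\Delta_k\le J(z_k)-J(z_{k+1})$. □

The second lemma treats both ratios with the same estimate, applied at the two ends of the step.

**LEMMA A.2.** *If $\Delta_{k-1}+\Delta_k\to0$ along an infinite set $K$, then for all large $k\in K$ step $k$ is accepted and $\Delta_{k+1}\ge\Delta_k$.*

*Proof.* All limits are along $K$. The model error $e_j(z)=m_j(z-z_j)-J(z)$ has a $(\kappa_1+\kappa_2)$-Lipschitz gradient, and $\nabla e_k(z_k)\to0$ by (3.2). Hence $\nabla e_k\to0$ uniformly on the segment $[z_k,z_k+s_k]$, whose length is at most $\Delta_k$. By the mean value theorem,

$$\mathrm{pred}_k-\mathrm{ared}_k=e_k(z_k)-e_k(z_k+s_k)=o(\Delta_k).$$

With (A.1) this gives $\varrho_k\to1$. So the steps are eventually accepted, and the classical case is proved.

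In the retrospective case, $z_{k+1}$ is now the other end of the same segment, and $\|\nabla e_{k+1}(z_{k+1})\|\le\xi\Delta_k\to0$. The same reasoning gives

$$\mathrm{rred}_k-\mathrm{ared}_k=e_{k+1}(z_k)-e_{k+1}(z_{k+1})=o(\Delta_k).$$

Since $\mathrm{ared}_k\ge\eta_0c\epsilon\Delta_k$, we obtain $\tilde\varrho_{k+1}\to1$, and so eventually $\Delta_{k+1}\ge\Delta_k$. □

It remains to find rejected steps to which Lemma A.2 applies.

*Proof of Theorem 3.4.* If all late steps are accepted, or all are rejected, then $\Delta_k\to0$, by Lemma A.1 or by $\Delta_{k+1}\le\gamma_1\Delta_k$. Lemma A.2 then makes the positive sequence $\Delta_k$ eventually nondecreasing, which is impossible. Thus the run switches infinitely often between acceptance and rejection, in both directions.

If (a) holds, let $K$ consist of the rejected steps that immediately follow an accepted step. Along $K$, Lemma A.1 gives $\Delta_{k-1}\to0$, and then (a) gives $\Delta_k\to0$.

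If (b) holds, let $K$ consist of the rejected steps that immediately precede an accepted step. Along $K$, Lemma A.1 gives $\Delta_{k+1}\to0$. Now $\Delta_{j+1}\to0$ implies $\Delta_j\to0$ along any infinite set of indices $j$. For accepted $j$ this is Lemma A.1. For rejected $j$ it follows from (b), since (A.1) and Taylor's theorem give

$$c\Delta_j\le\mathrm{pred}_j/\|g_j\|\le\|s_j\|+\kappa_2\|s_j\|^2/\epsilon.$$

Applying this implication twice gives $\Delta_k\to0$ and $\Delta_{k-1}\to0$ along $K$.

In either case, Lemma A.2 shows that all late steps in $K$ are accepted. This contradicts the choice of $K$. □
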